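# Consistent Greedy Search for Faithful Context-Specific Causal Models with Unknown Intervention Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a context-specific causal model for fully observed categorical variables by greedy search, from observational data and soft interventions with unknown targets. For DAG models, the consistency of greedy search rests on Chickering's proof of Meek's conjecture. We show that the analogous statement for the CStrees of Duarte and Solus is false, and that the corresponding search can stop at a model exponentially larger than the true one. Our main result is a substitute. If one interventional CStree model on $p$ variables contains another, then $p$ applications of one operation, the *sink move*, lead from the larger tree to the smaller. Each application either lowers the dimension or preserves the model. If stages may also be merged, the same holds for labeled DAGs and stratified staged trees. As a consequence, a greedy BIC search that explores ties recovers the interventional Markov equivalence class from any starting point. This holds for strictly positive, faithful distributions in the large-sample limit with $p$ fixed. Exploring ties can take exponential time. For a uniformly random binary CStree, however, we show that with probability above $0.999$ all but the first eight positions of the causal order are identifiable from observational data. Under the same assumptions they are found by fitting at most $p^2$ stagings.

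## 1 Introduction

We consider the problem of recovering a context-specific causal model from data by greedy optimization of a score. Let $X_1,\dots,X_p$ be categorical variables. The model of a directed acyclic graph (DAG) on $[p]=\{1,\dots,p\}$ consists of the distributions that factor as

$$P(x)=\prod_{v=1}^p P(x_v\mid x_{\mathrm{pa}(v)}). \tag{1}$$

The *CStrees* of Duarte and Solus (2021) allow the parent sets in (1) to depend on $x$. A CStree orders the variables and partitions the outcomes of the predecessors of each variable into *stages*. A stage consists of all outcomes that agree with a partial assignment, its *context*, and it carries one conditional distribution. A soft intervention replaces the distributions at some of the stages. Duarte and Solus characterized Markov equivalence for these models and placed them between DAGs and the larger families of labeled DAGs (LDAGs) and staged trees. Their data analysis tries every causal order and then enumerates intervention targets. They ask for structure learning algorithms that handle interventional data.

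For DAGs, the standard alternative to exhaustive search is greedy equivalence search. Its guarantee comes from a conjecture of Meek (1997), proved by Chickering (2002): if one DAG model contains another, the smaller can be reached from the larger by deleting edges and passing to equivalent DAGs. For CStrees, the counterpart of deleting an edge is merging stages. We show that merges and equivalences do not suffice (Theorem 4.4). There are CStrees with a linear number of parameters for which a search using these operations is trapped at a model with exponentially many.

We therefore give up the requirement that consecutive models be nested. A *sink move* shifts one variable later in the order. The variables that it passes keep only the stages they had at one fixed value of the shifted variable, and the shifted variable receives new stages.

**Example 1.1.** Let $X_1,X_2,X_3$ indicate exposure, vaccination and infection. Suppose that exposure and vaccination are independent, and that vaccination matters only after exposure. In the order $123$, the first two variables have one stage each, and $X_3$ has the contexts $(x_1=0)$, $(x_1=1,x_2=0)$ and $(x_1=1,x_2=1)$. This gives five parameters.

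In the order $312$ we need six. There is one stage for $X_3$, there are two for $X_1$, and $X_2$ has the contexts $(x_1=0)$, $(x_1=1,x_3=0)$ and $(x_1=1,x_3=1)$. Now move $X_3$ to the end. Discard the contexts containing $x_3=1$, erase $x_3=0$ from the others, and give $X_3$ its three true stages. The new tree again has six parameters and defines the same model. Refitting the stages of $X_2$ then gives the true tree.

Our main theorem (Theorem 3.7) says that this procedure works in general. Starting from any tree whose model contains the true model, we can move the variables into their true positions one at a time, from last to first, so that every step lowers the dimension or preserves the model. The theorem covers DAGs, networks with tree-structured probability tables, CStrees, LDAGs and stratified staged trees, with soft interventions. For the last two families the path may also merge stages.

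For each of these families we obtain a greedy search that is consistent under faithfulness when the order, the stages and the targets are all unknown (Theorem 4.2). The guarantee is asymptotic in the sample size, and the search must explore trees of equal score. In Section 5 we show that for most binary CStrees this exploration can be confined to a few variables, because the rest of the causal order is identifiable. All proofs are in the appendices.

## 2 Related Work

Greedy equivalence search (Chickering, 2002) is consistent for faithful DAG models. So are the permutation searches of Solus et al. (2021) and Lam et al. (2022), whose proofs use Chickering's theorem. Relocating a single variable is a familiar move in order-based search. Andrews et al. (2023) use it, and obtain consistency from a final phase of backward equivalence search. With interventional data, the greedy search of Hauser and Bühlmann (2012) can be inconsistent (Wang et al., 2017). Wang et al. (2017) and Squires et al. (2020) give consistent permutation searches for known and unknown targets, respectively. These results all concern DAGs. Our proof does not use Meek's conjecture, even in the DAG case.

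Greedy search over networks with context-specific structure goes back to Friedman and Goldszmidt (1996) and Chickering et al. (1997). For LDAGs, Pensar et al. (2015) combine stochastic and greedy search, and Hyttinen et al. (2018) give exact and constraint-based methods. For the staged trees of Smith and Anderson (2008), the order can be optimized by dynamic programming over all subsets of the variables (Silander and Leong, 2013; Leonelli and Varando, 2023). Rios et al. (2024) sample the orders of CStrees with small contexts by Markov chain Monte Carlo. Görgen and Smith (2018) study moves within an equivalence class of staged trees. We know of no earlier consistency theorem for a greedy search over causal orders in any of these context-specific families.

Section 5 uses the known strategy of finding a last variable and recursing on the others (Peters et al., 2014; Mokhtarian et al., 2021), with a new test for being last. The count of equivalence classes there is the CStree counterpart of a theorem of Schmid and Sly (2022) for DAGs.

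## 3 Sink Moves

### 3.1 Trees and their models

Let $X_v$ have state space $\mathcal X_v$ of size $d_v\ge2$. We record the environment in a further coordinate $x_0\in\mathcal X_0=\{0,\dots,K\}$, where $0$ denotes the observational environment. A *setting* is a tuple $P=(P^0,\dots,P^K)$ of strictly positive distributions of $(X_1,\dots,X_p)$. We write $P(x)=P^{x_0}(x_1,\dots,x_p)$. Every conditioning set $S$ below contains the index $0$.

A *staging* of $S$ is a partition of $\mathcal X_S=\prod_{u\in S}\mathcal X_u$, and its blocks are *stages*. We sometimes regard a stage as a subset of the full outcome space. A staging is *valid* for $P$ and $v\notin S$ if $P(X_v\mid x_S)$ is constant on each stage.

**Definition 3.1.** A *tree* $\mathcal T=(\pi,\mathbf s)$ consists of an order $\pi=\pi_1\cdots\pi_p$ of $[p]$ and, for each $v=\pi_j$, a staging $\mathbf s_v$ of $\{0,\pi_1,\dots,\pi_{j-1}\}$. Its *model* $\mathcal M(\mathcal T)$ is the set of settings for which all these stagings are valid. Its *dimension* is

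$$\dim\mathcal T=\sum_{v\in[p]}(d_v-1)\,|\mathbf s_v|.$$

Two trees are *equivalent* if they have the same model.

These are the stratified staged trees with the environment as first level. The model is parameterized by one positive probability vector $\theta_s$ for each stage $s$.

**Lemma 3.2.** *If $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, then $\dim\mathcal T\le\dim\mathcal T'$, with equality only if the trees are equivalent.*

### 3.2 Admissible families

Let $u\in S$. A *$u$-line* is a subset of $\mathcal X_S$ obtained by varying $x_u$ over all its values while holding the other coordinates fixed. Now let $u\neq0$. A stage is *free of $u$* if it is a union of $u$-lines, and it *fixes $u$* if $x_u$ is constant on it. A staging is *split at $u$* if each of its stages is free of $u$ or fixes $u$. The *restriction* of a staging to $x_u=a$ is the staging of $S\setminus\{u\}$ formed by the nonempty sets $\{c:(c,a)\in s\}$, as $s$ ranges over the stages.

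**Definition 3.3.** A *family* $\mathbb F$ specifies a set of stagings of each $S$. A tree is in $\mathbb F$ if all its stagings are. The family is *admissible* if the following hold.

- **(A1)** It contains the *finest* staging of each $S$, whose stages are singletons.
- **(A2)** If a staging in $\mathbb F$ is split at $u$, then its restrictions to $x_u=a$ are in $\mathbb F$.
- **(A3)** Suppose that a stage of a staging in $\mathbb F$ neither fixes $u$ nor is free of $u$, and that a $u$-line meets this stage. Then uniting all stages that meet the line gives a staging in $\mathbb F$.

**Example 3.4.** The following families are admissible.

1. *Interventional CStrees.* Partition $\mathcal X_{S\setminus\{0\}}$ into *subcubes* $C$, that is, sets defined by contexts. Give each $C$ a set $I(C)\subseteq[K]$ of environments that target it. The stages are $\{k\}\times C$ for $k\in I(C)$, together with $(\mathcal X_0\setminus I(C))\times C$. This gives the interventional models of Duarte and Solus (2021), with no condition on the targets. These stagings are split at every variable, so (A3) is vacuous. Restriction takes subcube partitions to subcube partitions, which gives (A2).
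2. *Tree-structured tables.* Require in addition that the subcubes be the leaves of a decision tree.
3. *DAGs with soft interventions.* Require that all subcubes of a staging fix the same variables and have the same targets.
4. *LDAGs,* with the environment as an additional parent. These have the stagings in which any two points of a stage are joined by a chain of lines inside the stage. Uniting the stages that meet a line preserves this property, and so does restricting a split staging.
5. *Stratified staged trees.* All stagings are allowed.

An *elementary merge* replaces a staging in $\mathbb F$ by a strictly coarser one in $\mathbb F$, with no staging of $\mathbb F$ strictly between them. For staged trees it unites two stages. For CStrees it either deletes one target or unites subcubes that have the same targets and whose union is a subcube. Such a union is the smallest subcube containing some two of its parts, so there are only quadratically many candidates (compare Filmus et al., 2023).

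### 3.3 Descent by sink moves

**Definition 3.5.** Let $\mathcal T'$ have order $\alpha$, let $v=\alpha_i$, and choose $j\ge i$, a value $a\in\mathcal X_v$ and a staging $\mathbf t$ of $\{0,\alpha_1,\dots,\alpha_j\}\setminus\{v\}$. The corresponding *sink move* shifts $v$ to position $j$, restricts the stagings of $\alpha_{i+1},\dots,\alpha_j$ to $x_v=a$, and gives $v$ the staging $\mathbf t$. All other stagings are unchanged.

When $j=i$, the move only replaces the staging of $v$.

We call $v\to w$ *covered* if some stage of $w$ fixes $v$, and every such stage becomes a stage of $v$ when the condition on $x_v$ is dropped. For observational DAGs this is the usual notion of a covered edge.

**Lemma 3.6.** *Suppose that $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. Let $v$ be the last variable of $\mathcal T$, and let $\mathbf t$ be its staging in $\mathcal T$. Let $\mathcal T'_a$ be obtained from $\mathcal T'$ by the sink move that shifts $v$ to the end with value $a$ and staging $\mathbf t$. Call a variable "later" if it follows $v$ in $\mathcal T'$.*

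1. *$\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T'_a)$ for every $a$.*
2. *If a stage of a later variable $w$ in $\mathcal T'$ does not fix $v$, then for all $P\in\mathcal M(\mathcal T)$ the conditional distribution of $X_w$ is constant on each $v$-line that meets the stage.*
3. *If the stagings of all later variables in $\mathcal T'$ are split at $v$, then $\dim\mathcal T'_a\le\dim\mathcal T'$ for every $a$.*
4. *If, in (3), equality holds for every $a$, then every $\mathcal T'_a$ is equivalent to $\mathcal T'$. In that case, either some $v\to w$ is covered in $\mathcal T'$, or every variable has the same stages in $\mathcal T'_a$ as in $\mathcal T'$.*

The idea behind (3) is that the parameters of $X_v$ in $\mathcal T$ vary freely. The tree $\mathcal T'$ can follow this variation only through its own stages for $v$ and the later stages that fix $v$. The move discards enough of these to pay for $\mathbf t$.

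**Theorem 3.7.** *Let $\mathbb F$ be admissible, and let $\mathcal T=(\pi,\mathbf s)$ and $\mathcal T'$ be trees in $\mathbb F$ with $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. There is a sequence of trees in $\mathbb F$ from $\mathcal T'$ to $\mathcal T$ with the following properties.*

1. *The model of every tree in the sequence contains $\mathcal M(\mathcal T)$.*
2. *Exactly $p$ steps are sink moves. For $j=p,\dots,1$ in turn, they shift $\pi_j$ to position $j$ and give it the staging $\mathbf s_{\pi_j}$. All other steps are elementary merges.*
3. *Every step either strictly lowers the dimension or leaves the model unchanged.*

*For the first three families in Example 3.4, no merges are needed.*

**Remark 3.8.** The proof does not use (A1), and restriction never lengthens a context. So Theorem 3.7 also holds for CStrees whose contexts have bounded size.

## 4 Greedy Search

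### 4.1 A consistent algorithm

Suppose that we observe $n_k$ independent samples from $P^k$ for each $k$. Put $n=\sum_kn_k$. Throughout, $p$ and $K$ are fixed and each $n_k/n$ has a positive limit. For a staging $\mathbf t$ and a variable $v$, let $n_s$ count the observations in stage $s$, and let $n_{s,b}$ count those among them with $x_v=b$. The *local score* is

$$\sum_{s\in\mathbf t}\sum_{b\in\mathcal X_v}n_{s,b}\log\frac{n_{s,b}}{n_s}-\frac{(d_v-1)|\mathbf t|}{2}\log n. \tag{2}$$

The Bayesian information criterion (BIC) of a tree is the sum of its local scores. It depends only on the supremum of the likelihood over the model and on the dimension, so equivalent trees have the same BIC.

**Definition 4.1.** A setting $P\in\mathcal M(\mathcal T)$ is *faithful* to $\mathcal T$ if every equality $P(X_v\mid x_S)=P(X_v\mid x'_S)$ that it satisfies holds throughout $\mathcal M(\mathcal T)$.

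Each such equality is a polynomial condition on the parameters. Hence almost every choice of parameters gives a faithful setting.

Fix an admissible family $\mathbb F$. Let $\mathrm{fit}(v,S)$ be the staging obtained from the finest staging of $S$ by applying elementary merges that raise the local score, according to any fixed rule, until none is left. This is a form of the backward hill-climbing used by Duarte and Solus (2021).

The *neighbors* of a tree are obtained by one elementary merge, or by one sink move in which $\mathbf t$ is supplied by $\mathrm{fit}$. The *plateau* of a tree consists of the trees that can be reached from it through neighbors of equal BIC, including the tree itself.

> **Sink search.** Start at any tree in $\mathbb F$. While some tree on the plateau of the current tree has a neighbor of larger BIC, move to such a neighbor. Return the final tree.

The search terminates because the BIC increases at each step.

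**Theorem 4.2.** *Let $\mathbb F$ be admissible, and let $P$ be faithful to a tree $\mathcal T$ in $\mathbb F$. With probability tending to one as $n\to\infty$, every run of sink search, from every starting tree, returns a tree equivalent to $\mathcal T$.*

For interventional CStrees, the output is thus a causal order, a staging and a set of context-specific targets in the true interventional Markov equivalence class. There is also a version for methods that optimize the stagings exactly within each order.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $\sigma(\alpha)$ be the largest BIC of a tree in $\mathbb F$ with order $\alpha$. With probability tending to one, the order of $\mathcal T$ maximizes $\sigma$, and it can be reached from every order by at most $p-1$ shifts of a single variable, none of which decreases $\sigma$.*

### 4.2 The analogue of Meek's conjecture

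A direct analogue of greedy equivalence search would pass to an equivalent tree and then refine or coarsen its stagings. The analogue of Meek's conjecture would assert that equivalences and coarsenings lead from $\mathcal T'$ to $\mathcal T$ whenever $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. Both fail, already for observational data.

Let $K=0$ and $m\ge2$. We define two CStrees on $2m+4$ binary variables, with orders

$$\mathcal T:\ U,R_1,\dots,R_m,Z,Y_1,\dots,Y_m,W,C,\qquad \mathcal T':\ U,R_1,\dots,R_m,C,W,Y_1,\dots,Y_m,Z.$$

Their contexts are listed below. A letter without a value ranges over both values, and $y_0$ is omitted.

| Variable | Contexts in $\mathcal T$ | Contexts in $\mathcal T'$ |
|---|---|---|
| $U$, $R_i$ | empty | empty |
| $Z$ | empty | $(w=1,u,c)$; $(w=0,u,c,y_m)$ |
| $Y_i$ | $(y_{i-1},r_i)$ | $(w=1,y_{i-1},r_i)$; $(w=0,u,c,y_{i-1},r_i,\dots,r_m)$ |
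| $W$ | $(z=0)$; $(z=1,u)$ | $(u,r_1,\dots,r_m,c)$ |
| $C$ | $(z=1)$; $(z=0,w=1)$; $(z=0,w=0,y_m)$ | $(r_1,\dots,r_m)$ |

In $\mathcal T$, each value of $Z$ breaks one edge of the path $U\to W\to C$. This way of producing an independence by cases is discussed by Pensar et al. (2015).

**Theorem 4.4.** *These trees satisfy $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, $\dim\mathcal T=5m+7$ and $\dim\mathcal T'>2^{m+2}$. No tree equivalent to $\mathcal T'$ has a proper coarsening whose model contains $\mathcal M(\mathcal T)$, even among all stratified staged trees.*

*Consequently, if $P$ is faithful to $\mathcal T$, then with probability tending to one every proper refinement or coarsening of a tree equivalent to $\mathcal T'$ has lower BIC than $\mathcal T'$.*

**Remark 4.5.** The plateau cannot be dropped from sink search, even for DAGs. Take the complete DAG with order $1,\dots,p$ and delete the edge $j\to j+1$, where $j=\lfloor p/2\rfloor$. The only independence is between $X_j$ and $X_{j+1}$ given $X_1,\dots,X_{j-1}$. An order reveals it only if its first $j+1$ variables are $X_1,\dots,X_{j+1}$. So for large $p$, most complete DAGs have no better neighbor, and their plateau is exponentially large.

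## 5 Identifiability of the Causal Order

Context-specific structure often makes most of the search unnecessary. Call $w\in S\setminus\{0\}$ *terminal* in a staging of $S$ if the staging can be built as follows. Start with a partition of $\mathcal X_{S\setminus\{w\}}$. Replace each block $E$ either by $E\times\mathcal X_w$ or by the $d_w$ sets $E\times\{t\}$, using the second option at least once.

A variable $w$ is a *child* of $v$ in a tree if it follows $v$ and has a stage that is not free of $v$. For a setting $P$, let $\mathbf b_v$ be the partition of the outcomes of all coordinates other than $v$ according to the conditional distribution of $X_v$.

**Lemma 5.1.** *Let $P$ be faithful to a tree $\mathcal T=(\pi,\mathbf s)$. If $v$ has no child, then $\mathbf b_v$ has the same stages as $\mathbf s_v$. If $v$ has a child, then its last child is terminal in $\mathbf b_v$.*

This suggests a procedure that we call *peeling*. For each remaining variable, apply $\mathrm{fit}$ in the family of all stagings, conditioning on all other remaining variables. If some fitted staging has no terminal variable, place the corresponding variable last, remove it, and repeat. In the large-sample limit each removed variable has no child among those remaining. Sink search can then be run on whatever is left.

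**Theorem 5.2.** *Let $K=0$, and let $\mathcal T$ be uniformly distributed on the CStrees with $p$ binary variables. For $6\le k\le p$, put $\varepsilon_k=2k\cdot2^{-2^{k-4}}$. With probability at least $1-\varepsilon_k$, the tree $\mathcal T$ has both of the following properties.*

1. *Every tree equivalent to $\mathcal T$ has the same variables and stagings as $\mathcal T$ in positions $k+1,\dots,p$.*
2. *For every $P$ faithful to $\mathcal T$, with probability tending to one as $n\to\infty$, peeling finds these variables and stagings with at most $p^2$ calls to $\mathrm{fit}$.*

*Moreover, let $r_p$ be the number of Markov equivalence classes of CStrees on $p$ binary variables divided by the number of such CStrees. Then $r_p$ converges to a limit $r>0$, and $|r-r_k|\le\varepsilon_k$.*

For example, $\varepsilon_8<0.00025$, independently of $p$.

## 6 Discussion

For context-specific models, nested submodels are too sparse to guide a greedy search. Comparing dimensions instead restores a path to the true model. That path has only $p$ sink moves, and it gives one consistency proof for five model families, with or without soft interventions.

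Our guarantees assume strict positivity and faithfulness, and they are asymptotic with $p$ fixed. We prove no polynomial bound on running time. Plateaus can be large, and $\mathrm{fit}$ starts from a staging of exponential size. The proof of Theorem 4.2 uses only two properties of $\mathrm{fit}$: it returns a valid staging in the family, and it returns the true staging when given the true predecessors. Any faster routine with these properties can replace it. Finite-sample guarantees and an empirical comparison with order samplers are natural next steps.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.2.** The parameters are conditional probabilities, so the parameterization is a homeomorphism from an open convex subset of $\mathbb R^{\dim\mathcal T}$ onto $\mathcal M(\mathcal T)$. The model is also closed in the space of settings. An inclusion of models therefore induces a continuous injection of parameter spaces with closed image. By invariance of domain, $\dim\mathcal T\le\dim\mathcal T'$, and in case of equality the image is also open. By connectedness it is then the whole parameter space. ∎

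**Proof of Lemma 3.6.** Write $y$ for the vector of all coordinates other than $x_v$, including $x_0$. Let $\mathcal A$ be the algebra of real functions of $y$ that are constant on the stages of $\mathbf t$. Its dimension is $|\mathbf t|$.

The settings in $\mathcal M(\mathcal T)$ are the products $Q(y)P(x_v\mid y)$. Here $Q$ is any marginal of the model, and the functions $P(b\mid\cdot)$ are any positive elements of $\mathcal A$ that sum to one.

Let $w_1,\dots,w_r$ be the later variables in their order in $\mathcal T'$. Let $S_0$ consist of $0$ and the predecessors of $v$ in $\mathcal T'$, and put $S_i=S_0\cup\{w_1,\dots,w_i\}$. For positive $g\in\mathcal A$, let $Q_g$ be $gQ$ normalized in each environment. If $P$ has marginal $Q$ and $P(b\mid\cdot)$ is a constant multiple of $g$, then

$$P(X_{w_i}\mid c,\,x_v=b)=Q_g(X_{w_i}\mid c)\qquad\text{for all }c\in\mathcal X_{S_{i-1}}. \tag{3}$$

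*Part (1).* Let $P\in\mathcal M(\mathcal T)$ have marginal $Q$. The product of $Q$ with the uniform distribution of $X_v$ lies in $\mathcal M(\mathcal T)$, and hence in $\mathcal M(\mathcal T')$. By (3) with $g=1$, the restricted staging of each $w_i$ is valid for $Q$. The stagings of the variables in $S_0\setminus\{0\}$ are unchanged, and $\mathbf t$ is valid for $P$. So $P\in\mathcal M(\mathcal T'_a)$.

*Part (2).* Let $(c,a)$ lie in the stage. Since the stage does not fix $v$, it also contains a point $(c',a')$ with $a'\ne a$. Fix a marginal $Q$ and a positive $g\in\mathcal A$. For small $\epsilon>0$, put $P(a\mid y)=\epsilon g(y)$, and divide the remaining probability equally among the other values. This setting lies in $\mathcal M(\mathcal T')$, so (3) gives

$$Q_g(X_w\mid c)=Q_{1-\epsilon g}(X_w\mid c').$$

Letting $\epsilon\to0$, we get $Q_g(X_w\mid c)=Q(X_w\mid c')$. So the left side does not depend on $g$. By (3), for every $P\in\mathcal M(\mathcal T)$ the distribution $P(X_w\mid c,b)$ does not depend on $b$.

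*Part (3).* Call a stage of $w_i$ a *$b$-stage* if it fixes $x_v=b$, and *free* if it is free of $v$. We identify each stage with its projection to $\mathcal X_{S_{i-1}}$. For each $b$, the free stages and the $b$-stages together form the restriction to $x_v=b$. Let $N$ be the number of stages of $v$ in $\mathcal T'$, and put

$$m_b=\sum_{i=1}^r(d_{w_i}-1)\cdot\#\{b\text{-stages of }w_i\}.$$

The move with value $a$ discards the $b$-stages for all $b\ne a$. Therefore

$$\dim\mathcal T'-\dim\mathcal T'_a=\sum_{b\ne a}\bigl(N+m_b-|\mathbf t|\bigr). \tag{4}$$

Let $\mathcal U_b$ be the space of functions of $y$ spanned by

- the indicators of the stages of $v$ in $\mathcal T'$, and
- the functions $1_s\cdot\psi(x_{w_i})$, where $s$ is a $b$-stage of $w_i$ and the values of $\psi$ sum to zero.

Then $\dim\mathcal U_b\le N+m_b$. We claim that

$$\mathcal A\subseteq\mathcal U_b\qquad\text{for every }b. \tag{5}$$

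This makes every term in (4) nonnegative, and so proves part (3).

To prove the claim, take $Q$ uniform in each environment. Let $E_i$ be the operator that averages a function of $y$ uniformly over the coordinates outside $S_i$. Fix $f\in\mathcal A$ and put $g=1+\eta f$, with $|\eta|$ small. Choose $P\in\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$ with marginal $Q$ and $P(b\mid y)=g(y)/2$. Then

$$P(b\mid y_{S_0})=\tfrac12E_0g,\qquad P(x_{w_i}\mid y_{S_{i-1}},b)=\frac{E_ig}{d_{w_i}E_{i-1}g}.$$

The first identity shows that $E_0f$ is constant on the stages of $v$ in $\mathcal T'$. The second expression depends only on $x_{w_i}$ on each $b$-stage. On a free stage it equals $1/d_{w_i}$, because by part (2) it agrees there with the conditional distribution under $Q$.

Now differentiate the second expression at $\eta=0$. We find that $E_if-E_{i-1}f$ depends only on $x_{w_i}$ on each $b$-stage and vanishes on the free stages. It also sums to zero over $x_{w_i}$. Hence

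$$f=E_0f+\sum_{i=1}^r(E_if-E_{i-1}f)\in\mathcal U_b,$$

which proves (5).

*Part (4).* If (4) vanishes for every $a$, then $|\mathbf t|=N+m_b$ for every $b$. By (5), $\mathcal A=\mathcal U_b$ for every $b$.

Let $\mathcal A_i$ be the subalgebra of functions in $\mathcal A$ that depend only on $y_{S_i}$. The operator $E_i$ annihilates the spanning functions of $\mathcal U_b$ that belong to $w_{i+1},\dots,w_r$ and fixes the others. So $\mathcal A_0$ consists of the functions that are constant on the stages of $v$ in $\mathcal T'$. For each $b$ and each $i\ge1$, the elements of $\mathcal A_i$ are exactly the functions

$$f=f^-+\sum_s1_s\cdot\psi_s(x_{w_i}), \tag{6}$$

where $f^-=E_{i-1}f\in\mathcal A_{i-1}$, the sum is over the $b$-stages of $w_i$, and each $\psi_s$ sums to zero.

Closure under products gives two facts about each $b$-stage $s$ of $w_i$.

- **(F1)** For every function $\phi$, we have $1_s\cdot\phi(x_{w_i})\in\mathcal A_i$. In particular $1_s\in\mathcal A_{i-1}$. To see this, choose $\psi$ with distinct nonzero values that sum to zero. Then $\phi$ is a polynomial in $\psi$ without constant term.
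- **(F2)** Every $f\in\mathcal A_{i-1}$ is constant on $s$. Indeed, $f\cdot1_s\cdot\psi$ lies in $\mathcal A_i$ and is annihilated by $E_{i-1}$. By (6), it depends only on $x_{w_i}$ on $s$.

We now show that every $P\in\mathcal M(\mathcal T')$ lies in $\mathcal M(\mathcal T'_a)$. Lemma 3.2 then gives equivalence.

First consider the staging $\mathbf t$. Write the factorization of $P$ along $\mathcal T'$ as $P(y,b)=h(y)k_b(y)$. Here $h$ collects the factors of the predecessors of $v$ and the factors from free stages, so it does not depend on $b$. The function $k_b$ collects the factor of $v$ and the factors from $b$-stages. By (F1), $k_b\in\mathcal A$. Hence $P(b\mid y)=k_b(y)/\sum_{b'}k_{b'}(y)$ lies in $\mathcal A$, and $\mathbf t$ is valid for $P$.

Next consider the restricted stagings. Define

$$q_i(y)=P(x_{w_i}\mid y_{S_{i-1}},\,x_v=a),\qquad f_r(y)=\frac{P(a\mid y_{S_0})}{P(a\mid y)}\in\mathcal A_r.$$

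Since $P(y)=P(y,a)/P(a\mid y)$, the following holds for $i=r$:

$$P(y_{S_i})=P(y_{S_0})\,q_1\cdots q_i\,f_i\qquad\text{for some positive }f_i\in\mathcal A_i. \tag{7}$$

Suppose that (7) holds for some $i\ge1$, and expand $f_i$ as in (6) with $b=a$. On an $a$-stage $s$ we have $q_i=\theta_s(x_{w_i})$. Summing (7) over $x_{w_i}$ gives (7) for $i-1$, with

$$f_{i-1}=f_i^-+\sum_s1_s\sum_t\theta_s(t)\psi_s(t).$$

This function lies in $\mathcal A_{i-1}$ by (F1). So (7) holds for all $i$, and

$$P(x_{w_i}\mid y_{S_{i-1}})=q_i\,f_i/f_{i-1}.$$

On a free stage $f_i=f_{i-1}$, so this expression depends only on $x_{w_i}$. On an $a$-stage, the same follows from (6) and (F2). Thus the restricted stagings are valid, and $P\in\mathcal M(\mathcal T'_a)$.

It remains to prove the last assertion. If all later stages are free, then restriction changes none of them, and $\mathcal A=\mathcal A_0$. So every variable keeps its stages. Otherwise, let $w_i$ be the first later variable with a stage that fixes $v$. Then $\mathcal A_{i-1}=\mathcal A_0$. By (F1), each $b$-stage of $w_i$ is a union of stages of $v$ in $\mathcal T'$, and by (F2) it is a single one. So $v\to w_i$ is covered. ∎

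**Proof of Theorem 3.7.** We construct the sequence for $j=p,\dots,1$. At the start of round $j$, the current tree lies in $\mathbb F$, its model contains $\mathcal M(\mathcal T)$, and it agrees with $\mathcal T$ after position $j$, in both variables and stagings.

Truncate both trees to their first $j$ variables. The models of the truncations are the sets of marginals of the full models, so the inclusion persists. A setting lies in the model of a full tree exactly when its marginal lies in the model of the truncation and the remaining stagings are valid. It therefore suffices to verify properties (1) and (3) for the truncations. Put $v=\pi_j$.

Suppose that a variable following $v$ in the current truncation has a stage that neither fixes $v$ nor is free of $v$. Choose a $v$-line that meets this stage without being contained in it, and unite all stages that meet the line. By (A3), the result is in $\mathbb F$. By Lemma 3.6(2), it is valid throughout $\mathcal M(\mathcal T)$. This coarsening is a composition of elementary merges, each of which preserves validity and lowers the dimension. Repeat until the stagings of all variables following $v$ in the truncation are split at $v$. For the first three families of Example 3.4, this is true from the start.

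Now apply Lemma 3.6. By (A2), all the trees $\mathcal T'_a$ are in $\mathbb F$. By part (1) of the lemma, their models contain that of the truncation of $\mathcal T$. If some value $a$ lowers the dimension, choose it. Otherwise, parts (3) and (4) show that every value gives an equivalent tree. After this sink move, the current tree agrees with $\mathcal T$ after position $j-1$. ∎

## Appendix B. Proofs for Section 4

We first record the standard consistency property of the score.

**Lemma B.1.** *Let $P$ be a setting. With probability tending to one, the following hold simultaneously.*

1. *For every $v$ and $S$, each valid staging has a larger local score than each invalid one. Among valid stagings, one with fewer stages has a larger score.*
2. *Each tree whose model contains $P$ has a larger BIC than each tree whose model does not. Among the former, a tree of smaller dimension has a larger BIC.*

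**Proof.** Let $\ell(\mathbf t)$ be the first term in (2), and let $\mathbf f$ be the finest staging of $S$. If $\mathbf t$ is valid, then $\ell(\mathbf t)$ lies between the conditional log-likelihood of $P$ and $\ell(\mathbf f)$. Hence, writing $\widehat P$ for the empirical distribution,

$$0\le\ell(\mathbf f)-\ell(\mathbf t)\le\sum_{c\in\mathcal X_S}n_c\,D_{\mathrm{KL}}\bigl(\widehat P(X_v\mid c)\,\|\,P(X_v\mid c)\bigr),$$

and the right side is bounded in probability. If $\mathbf t$ is invalid, then $(\ell(\mathbf f)-\ell(\mathbf t))/n$ converges in probability to a positive constant. This follows from the law of large numbers and the strict concavity of entropy, since each $c$ has a positive limiting frequency.

The penalty is a multiple of $\log n$ and there are finitely many stagings, so (1) follows. The sum of $\ell(\mathbf f)$ over the levels of a tree does not depend on the order, so the same comparison gives (2). ∎

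**Proof of Theorem 4.2.** Work on the event in Lemma B.1. The finest staging is valid, and an invalid staging never improves on a valid one. So $\mathrm{fit}$ always returns a valid staging.

Suppose that $S$ consists of $0$ and the predecessors of $v$ in $\mathcal T$. Distinct stages of $\mathbf s_v$ have independent parameters, so by faithfulness the valid stagings of $S$ are exactly the refinements of $\mathbf s_v$. Every proper refinement in $\mathbb F$ admits an elementary merge that still refines $\mathbf s_v$, and this merge raises the score. Hence $\mathrm{fit}(v,S)=\mathbf s_v$.

Let $\mathcal T'$ be the output of sink search. If one of its stagings were invalid, refitting it would be a sink move with $j=i$ that raises the BIC. So $P\in\mathcal M(\mathcal T')$, and faithfulness gives $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$.

Consider the sequence from Theorem 3.7. Since $\mathrm{fit}$ supplies the stagings that its sink moves require, every step passes to a neighbor. Steps that preserve the model preserve the BIC. If some step lowered the dimension, the first such step would start on the plateau of $\mathcal T'$ and raise the BIC. This contradicts termination. So every step preserves the model, and $\mathcal T'$ is equivalent to $\mathcal T$. ∎

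**Proof of Corollary 4.3.** Work on the same event. Let $\alpha$ agree with $\pi$ after position $j$, and let $\mathcal T'$ attain $\sigma(\alpha)$. Each staging of $\mathcal T'$ is valid and has as few stages as any valid staging in $\mathbb F$. Hence $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, the stagings after position $j$ are those of $\mathcal T$, and no merge preserves validity.

Round $j$ in the proof of Theorem 3.7 therefore consists of a single sink move, and this move does not decrease the BIC. So shifting $\pi_j$ to position $j$ does not decrease $\sigma$. Doing this for $j=p,\dots,2$ leads from any order to $\pi$. ∎

**Proof of Theorem 4.4.** Counting contexts gives $\dim\mathcal T=(m+2)+(4m-2)+3+4=5m+7$. In $\mathcal T'$, the variable $W$ alone has $2^{m+2}$ stages.

*Inclusion.* A distribution in $\mathcal M(\mathcal T)$ has the form

$$P(u)\prod_iP(r_i)\prod_iP(y_i\mid y_{i-1},r_i)\cdot G(z,w,c\mid u,y_m).$$

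For $z=0$, the factor $G$ does not depend on $u$. For $z=1$, its sum over $w$ does not depend on $u$. So $P(c\mid u,r)$ depends only on $r=(r_1,\dots,r_m)$, and the staging of $C$ is valid. The staging of $W$ is the finest one.

Given $(u,r,c,w)$, the $Y_i$ form the original Markov chain reweighted by $\sum_zG$, which is a function of $(u,c,w,y_m)$. The conditional law of $Y_i$ given its predecessors therefore depends only on $(u,c,w,y_{i-1},r_i,\dots,r_m)$. For $w=1$, the factor $G$ does not depend on $y_m$, so the chain is unchanged. Finally, the conditional law of $Z$ is proportional to $G$. Hence all stagings of $\mathcal T'$ are valid.

*No two stages can be merged.* We show that distinct stages of a variable in $\mathcal T'$ have different conditional distributions for some member of $\mathcal M(\mathcal T)$. Code $C$ and the $Y_i$ by $\pm1$, and put $y_0=1$. Consider the parameters

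$$P(Z=1)=P(W=0\mid z=0)=\tfrac12,\qquad P(W=0\mid z=1,u)=q_u,$$

$$\mathbb E[Y_i\mid y_{i-1},r_i]=\rho_{i,r_i}\,y_{i-1},$$

$$\mathbb E[C\mid z=1]=\eta,\qquad \mathbb E[C\mid z=0,w=1]=0,\qquad \mathbb E[C\mid z=0,w=0,y_m]=\delta y_m,$$

where $q_u,\rho_{i,b},\eta,\delta$ vary independently in $(0,1)$. Put

$$\rho_{>i}=\prod_{j>i}\rho_{j,r_j},\qquad A=2q_u(1+\eta c),\qquad A'=2(1-q_u)(1+\eta c).$$

For $(z,w)=(1,0),(1,1),(0,0),(0,1)$, the values of $8G$ are $A$, $A'$, $1+\delta cy_m$ and $1$, respectively. This gives the following conditional distributions in $\mathcal T'$.

- The conditional mean of $C$ is $(2\eta+\delta\rho_{>0})/4$.
- The odds of $W=0$ are $(1+A+\delta c\rho_{>0})/(1+A')$.
- The odds of $Y_i=1$ are $(1+\rho_{i,r_i}y_{i-1})/(1-\rho_{i,r_i}y_{i-1})$ if $w=1$. If $w=0$, this ratio is multiplied by $(1+A+\delta c\rho_{>i})/(1+A-\delta c\rho_{>i})$.
- The odds of $Z=1$ are $A'$ if $w=1$, and $A/(1+\delta cy_m)$ if $w=0$.

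In each case the function of the parameters determines the context. The context can be read from its value and its derivative in $\delta$ at $\delta=0$.

*There is no covered edge in $\mathcal T'$.* We check each possible tail.

- The variables $U$ and $R_i$ have empty contexts. Since $m\ge2$, no context consists of one of them alone.
- The contexts of $C$ omit $u$, whereas every context involving $c$ involves $u$.
- The contexts of $W$ involve both $u$ and $r_1$. The contexts with $w=1$ omit $u$ for each $Y_i$, and they omit $r_1$ for $Z$.
- The contexts of $Y_i$ involve $r_i$, which occurs in no context of a later variable.

*Equivalent trees.* Let $\mathcal T''$ be any tree equivalent to $\mathcal T'$. Follow the construction in the proof of Theorem 3.7 from $\mathcal T'$ to $\mathcal T''$, in the family of all stagings. Suppose that the current tree has the same stages as $\mathcal T'$, as is true at the start. Then its stagings are split at every variable and it has no covered edge. By Lemma 3.2, no value $a$ in the next sink move can lower the dimension. So Lemma 3.6(4) shows that the move preserves all stages.

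By induction, $\mathcal T''$ has the same stages as $\mathcal T'$. A proper coarsening of $\mathcal T''$ unites two of them, so its model does not contain $\mathcal M(\mathcal T)$.

For faithful $P$, the model of such a coarsening does not contain $P$. A proper refinement has larger dimension. The last assertion now follows from Lemma B.1. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.1.** Let $y$ denote the coordinates other than $x_v$, and let $s_w(\cdot)$ denote the stage of $w$ containing a given outcome. For $a,b\in\mathcal X_v$,

$$\frac{P(a\mid y)}{P(b\mid y)}=\frac{\theta_{s_v(y)}(a)}{\theta_{s_v(y)}(b)}\prod_{w\text{ child of }v}\frac{\theta_{s_w(y,a)}(y_w)}{\theta_{s_w(y,b)}(y_w)}. \tag{8}$$

By faithfulness, two outcomes lie in the same block of $\mathbf b_v$ exactly when the rational functions (8) agree for all $a$ and $b$. The factors involve disjoint sets of parameters, and each equals $1$ when its parameters are uniform. So the functions agree exactly when they agree factor by factor. If there is no child, this proves the first assertion.

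Otherwise, let $w$ be the last child and write $y=(c,t)$ with $t=y_w$. No other factor in (8) depends on $t$, and neither do the stages $s_w(y,a)$. The functions $\theta_s(t)$ for distinct pairs $(s,t)$ are pairwise nonproportional, nonconstant affine functions on the parameter space. So the factor of $w$ equals $1$ if its two stages coincide, and otherwise it determines both stages and $t$.

Declare $c$ and $c'$ related if, for all $a$ and $b$, every factor agrees at $(c,t)$ and $(c',t)$. This relation does not depend on $t$. Let $E$ be the class of $c$. If $s_w(y,a)$ does not depend on $a$, the block of $(c,t)$ is $E\times\mathcal X_w$. Otherwise it is $E\times\{t\}$. The second case occurs because $w$ is a child. Hence $w$ is terminal in $\mathbf b_v$. ∎

**Proof of Theorem 5.2.** Let $B_j$ be the number of partitions of $\{0,1\}^j$ into subcubes. We use the known value $B_5=71319425714>2^{36}$ (OEIS A018926; see Alon et al., 2024). Partitioning two opposite facets separately gives $B_j\ge B_{j-1}^2$. Hence $B_{j-1}\ge2^{36\cdot2^{j-6}}$ for $j\ge6$.

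Call a subcube partition of $\{0,1\}^j$ *good* if it has no terminal variable and each variable is fixed by some part. Suppose that a partition fails this condition at a given variable. Then it arises from a subcube partition of $\{0,1\}^{j-1}$ by choosing which of its at most $2^{j-1}$ parts to divide. So for $j\ge6$, the proportion of partitions that are not good is at most

$$\frac{j\,2^{2^{j-1}}B_{j-1}}{B_j}\le\frac{j\,2^{32\cdot2^{j-6}}}{2^{36\cdot2^{j-6}}}=j\,2^{-2^{j-4}}.$$

Given the order, the stagings of a uniform CStree are independent and uniform, and the variable in position $j+1$ has $j$ predecessors. Consecutive bounds above decrease by a factor of more than two. Summing over $j\ge k$ shows that, with probability at least $1-\varepsilon_k$, all stagings after position $k$ are good. Assume this from now on, and let $P$ be faithful to $\mathcal T$.

Suppose that $p>k$ and put $v=\pi_p$. By Lemma 5.1, $\mathbf b_v=\mathbf s_v$, which has no terminal variable. Every other variable $u$ has $v$ as a child, so $\mathbf b_u$ has a terminal variable.

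Let $\mathcal T'$ be equivalent to $\mathcal T$. Then $P$ is also faithful to $\mathcal T'$. By Lemma 5.1, $v$ has no child in $\mathcal T'$, and its stages there are those of $\mathbf b_v$. These stages involve every other variable, so $v$ is last in $\mathcal T'$. Deleting $v$ leaves equivalent trees, and the marginal of $P$ is faithful to them. Part (1) follows by induction.

On the event in Lemma B.1, $\mathrm{fit}$ in the family of all stagings returns the partition by conditional distributions. Indeed, its output is valid, and merging two stages with the same conditional distribution would raise the score. By the same induction, peeling removes $\pi_p,\dots,\pi_{k+1}$ in this order and finds their stagings. Each removal takes at most $p$ calls. This proves part (2).

Finally, let $e(\mathcal T)$ be the number of CStrees equivalent to $\mathcal T$, so that $r_p=\mathbb E[1/e(\mathcal T)]$. Let $\mathcal T_{\le k}$ be the truncation of $\mathcal T$ to its first $k$ variables. Given its set of variables, it is a uniform CStree on them, so $r_k=\mathbb E[1/e(\mathcal T_{\le k})]$. Whenever (1) holds, we have $e(\mathcal T)=e(\mathcal T_{\le k})$. Hence $|r_p-r_k|\le\varepsilon_k$ for all $p\ge k$, and $r_p$ converges at the stated rate.

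A model has at most one tree in each order, since the stagings can be read from a faithful setting. So $e(\mathcal T_{\le7})\le7!$, and $r\ge(1-\varepsilon_7)/7!>0$. ∎
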